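# Majority Vote from a Random Coloring: The Threshold for Fast Stabilization on All Graphs of Maximum Degree $\Delta$ Is $\Delta^{-1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Color each node of a simple $n$-node graph black independently with probability $p_b$, and white otherwise. Then let all nodes repeatedly and simultaneously adopt the majority color of their neighbors, keeping their own color in a tie. Out and Zehmakan gave evidence for the conjecture that this process stabilizes within poly-logarithmically many rounds in expectation. We locate, up to a factor $\Delta^{o(1)}$, the minority density $p=\min\{p_b,1-p_b\}$ at which the conjecture stops being true for graphs of maximum degree at most $\Delta$.

For every $\epsilon>0$, if $p\le c_\epsilon\Delta^{-1-\epsilon}$, then every such graph stabilizes in $O(\Delta\log n)$ expected rounds. This follows from a percolation theorem: at these densities, each connected component produced by strict majority bootstrap percolation contains only logarithmically many initially active nodes, with high probability.

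In the other direction, fix $\Delta$ and $p$, and let $C$ be a large absolute constant. If $p\ge C\log\Delta/\Delta$, some connected graphs of maximum degree at most $\Delta$ need $\Omega(n/\log n)$ expected rounds. If $p\ge C\sqrt{\log\Delta/\Delta}$, some need $\Omega(n)$, which matches the upper bound for worst-case colorings. In particular, for every fixed $p_b\in(0,1)$ the conjecture fails on graphs of bounded degree.

## 1 Introduction

People tend to move toward the view that prevails among their contacts. A model of this behavior can only predict which view survives if opinions settle in a reasonable amount of time.

The basic model is the *majority model*. Each node of a graph $G=(V,E)$ is black or white, and in every round all nodes switch to the color held by most of their neighbors. The process always enters a cycle of length one or two [2]. The number of rounds before this happens, the *stabilization time*, is $O(|E|)$ [3].

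The known slow examples use carefully arranged initial colors, so one may hope that a random coloring destroys them. Out and Zehmakan [1] describe a poly-logarithmic bound on the expected stabilization time as widely believed. They proved a logarithmic bound for cycles, observed fast stabilization on social networks and random graphs, and left the general case open. This paper shows where the conjecture is true and where it is false.

### 1.1 Our contribution

Throughout, each node is initially black independently with probability $p_b$. The two colors play symmetric roles, so we assume that $p:=p_b\le 1/2$.

**Question 1.** *Does a random initial coloring always lead to fast stabilization?*

**Contribution 1.** It does not, even when the degrees are bounded. For every fixed $p\in(0,1/2]$ we construct connected graphs of maximum degree $O(p^{-2}\log(1/p))$ on which the process takes $\Omega(n)$ rounds with probability at least $0.99$ (Theorem 3). These graphs have $O(n)$ edges, so no coloring is slower by more than a constant factor.

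The degree in this construction grows as $p$ decreases. This suggests a finer question.

**Question 2.** *How small must the minority be for the conjecture to hold on every graph of maximum degree at most $\Delta$?*

**Contribution 2.** For every $\epsilon>0$, the condition $p\le c_\epsilon\Delta^{-1-\epsilon}$ guarantees an expected stabilization time of $O(\Delta\log n)$ (Theorem 1). We assume no regularity, expansion or randomness of the graph.

The proof shows that black stays inside small clusters. The obstacle is that $k$ black nodes can generate a cluster with about $k\Delta$ nodes. A union bound over connected sets of that size only works for $p\le\Delta^{-\Omega(\Delta)}$. We prove that at most $(C_\epsilon\Delta^{1+\epsilon})^k$ sets of $k$ nodes generate a connected cluster through a given node (Theorem 2). This is nearly the standard bound $(e\Delta)^k$ for sets that are connected themselves.

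**Contribution 3.** The exponent $-1$ is optimal. For every fixed $p\in(0,1/2]$, maximum degree $O(p^{-1}\log(1/p))$ already allows a stabilization time of $\Omega(n/\log n)$ with probability at least $0.99$ (Theorem 4).

For fixed $\Delta\ge2$ and $p\in(0,1/2]$, the results combine as follows.

| Minority density | Largest expected stabilization time over $n$-node graphs of maximum degree at most $\Delta$ |
|---|---|
| $p\le c_\epsilon\Delta^{-1-\epsilon}$ | $O(\log n)$ |
| $p\ge C\log\Delta/\Delta$ | $\Omega(n/\log n)$ and $O(n)$ |
| $p\ge C\sqrt{\log\Delta/\Delta}$ | $\Theta(n)$ |

Our constant $C$ is very large, so the last two ranges are nonempty only for large $\Delta$. The slow graphs are designed for the purpose and do not conflict with the experiments in [1].

### 1.2 Preliminaries

**Graph Definitions.** The process runs on finite, simple, undirected graphs. We write $N(v)$ and $d(v)$ for the neighborhood and degree of $v$. For $S,S'\subseteq V$, let $N(S)=\bigcup_{v\in S}N(v)$, $d_S(v)=|N(v)\cap S|$ and $\mathrm{vol}(S)=\sum_{v\in S}d(v)$. Let $e(S,S')$ count the adjacent pairs in $S\times S'$. Logarithms are natural.

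**Model.** Let $\mathcal C_t$ be the coloring in round $t$ and $B_t$ its set of black nodes. A node changes color exactly when more than half of its neighbors have the opposite color. In particular, a leaf copies the previous color of its neighbor. The stabilization time is $\tau=\min\{t:\mathcal C_{t+2}=\mathcal C_t\}$.

The following bound appears in [1] with the constant $4$. We include the standard potential argument, which goes back to [2, 3].

**Lemma 1.** *If $\mathcal C_0$ has $m^*$ bichromatic edges, then $\tau\le 2m^*$.*

*Proof.* Let $N^+(v)$ be $N(v)$ if $d(v)$ is odd, and $N(v)\cup\{v\}$ otherwise. Then $\mathcal C_{t+1}(v)$ is the strict majority color of $N^+(v)$ in $\mathcal C_t$. Let $\Phi_t$ count the pairs $(u,v)$ with $u\in N^+(v)$ and $\mathcal C_t(u)\ne\mathcal C_{t+1}(v)$. The majority color uniquely minimizes the contribution of $v$, so $\Phi_0\le2m^*$. By symmetry, $\Phi_t$ also counts the pairs with $\mathcal C_{t+1}(u)\neq\mathcal C_t(v)$. Hence $\Phi_{t+1}<\Phi_t$ unless $\mathcal C_{t+2}=\mathcal C_t$. ∎

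### 1.3 Prior Works

**Stabilization Time.** For worst-case colorings, Frischknecht, Keller and Wattenhofer [4] constructed graphs that need $\tilde\Omega(n^2)$ rounds. The closest result to our lower bounds is due to Papp and Wattenhofer [5]. They obtain $\Omega(n^2)$ steps from a uniformly random coloring when nodes update one at a time. Their graphs have unbounded degree and an adversary chooses the order of updates. In our setting, the initial coloring determines the entire process.

**Random Initial Coloring.** Fast stabilization is known, in suitable parameter ranges, for random regular graphs [6] and for expanders and Erdős–Rényi graphs [7, 8]. See [9] for recent work on sparse random graphs and [10] for finite trees. These works rely on the structure of a particular graph class.

**Bootstrap Percolation.** In strict majority bootstrap percolation, black nodes never turn white. Rapaport, Suchan, Todinca and Verstraëte [11] showed that on a large $d$-regular graph, black is unlikely to take over when $p<1/d$. Mitsche, Pérez-Giménez and Prałat [12] constructed regular graphs of degree $O(p^{-1}\log(1/p))$ on which it does take over. These results concern whether all nodes become black. For a time bound we need the stronger conclusion that every black component is small.

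**Techniques.** Section 2 uses elimination trees [13]. It counts objects by showing that a random search finds each of them with some minimum probability, as in [14]. In Section 3, the idea of spreading one color through growing levels that start out balanced also appears in [5]. Lemma 6 is an analogue, for random deletions, of the graphs of Erdős, Graham and Szemerédi [15]. The wave in Theorem 4 is modeled on spatial coupling in coding theory [16].

## 2 Fast Stabilization Below the Threshold

The *closure* $[A]$ of $A\subseteq V$ is obtained by repeatedly adding a node that has more than half of its neighbors in the current set. A set is *closed* if it equals its closure. By induction, $B_t\subseteq[B_0]$ for all $t$. We call the connected components of $[B_0]$ *clusters*.

**Theorem 1.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Let $G$ have $n\ge2$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$, and let $p\le c_\epsilon\Delta^{-1-\epsilon}$. For each node $v_0$ and each $k\ge1$, the probability that $v_0$ lies in a cluster with at least $k$ initially black nodes is at most $2^{-k}$. Moreover, $\Pr[\tau\ge2\Delta k]\le n2^{-k}$, and so $\mathbb E[\tau]=O(\Delta\log n)$.*

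We derive this from a deterministic counting statement.

**Theorem 2.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge 2$, and let $v_0\in V$. At most $(C_\epsilon\Delta^{1+\epsilon})^k$ sets $A$ of size $k$ have a closure that is connected and contains $v_0$.*

*Proof of Theorem 1.* Every cluster $S$ is closed and equals $[B_0\cap S]$. Take $c_\epsilon=1/(4C_\epsilon)$. By Theorem 2, the first probability is at most $\sum_{j\ge k}4^{-j}\le2^{-k}$.

The outside neighbors of a cluster $S$ are always white. Hence the process on $S$ agrees with the process started from $B_0\cap S$. By Lemma 1, it stabilizes within $2\Delta|B_0\cap S|$ rounds. A union bound over $v_0$ finishes the proof. ∎

To prove Theorem 2, we explore $[A]$ from $v_0$. The exploration may meet a node $u$ that was reached from distant, unexplored members of $A$. We will show that any two ways of reaching $u$ overlap substantially. This lets us guess either one of those members, or a node that splits the unexplored region into smaller parts.

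Isolated nodes play no role, so we assume that there are none.

### Cascades and Their Overlaps

A *cascade* is a nonempty, linearly ordered set of nodes that induces a connected subgraph. A node of a cascade is a *source* if at most half of its neighbors in $G$ precede it in the cascade.

**Lemma 2.** *Let $P,Q$ be cascades and $I=P\cap Q$. Let $Z$ consist of the nodes of $I$ that are a source of $P$ or of $Q$. For $y\in I$, let $\lambda(y)$ count the neighbors of $y$ that precede it in both cascades. Then $|I|\le2\,\mathrm{vol}(Z)$, and for every $\delta>0$ at most $8(\mathrm{vol}(Z)/\delta)^2$ nodes satisfy $\lambda(y)\ge\delta$.*

*Proof.* Order $I$ as in $P$. Call an edge inside $I$ *consistent* if $P$ and $Q$ order its endpoints in the same way. Let $J$ be an initial segment of $I$, and let $\chi(J)$ count the consistent edges between $J$ and $I\setminus J$. Write $\ell_P(y)$ and $\ell_Q(y)$ for the numbers of earlier neighbors of $y$ in the two cascades, and consider
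$$\Sigma=\sum_{y\in J}\big(\ell_P(y)+\ell_Q(y)-d(y)\big).$$
Each term with $y\notin Z$ is at least $1$, so $\Sigma\ge|J\setminus Z|-\mathrm{vol}(Z)$.

Now evaluate $\Sigma$ edge by edge. An edge inside $J$ contributes $1+1-2=0$. For an edge $yx$ with $y\in J$ and $x\notin J$, the node $x$ cannot precede $y$ in both cascades. Such an edge contributes at most $0$, and it contributes $-1$ if it is consistent. Thus $\Sigma\le-\chi(J)$, and
$$|J\setminus Z|+\chi(J)\le\mathrm{vol}(Z).\tag{1}$$
Taking $J=I$ gives $|I|\le \mathrm{vol}(Z)+|Z|\le2\,\mathrm{vol}(Z)$.

Split $I$ into consecutive intervals of $\lceil\delta/2\rceil$ nodes, the last possibly shorter. There are at most $4\,\mathrm{vol}(Z)/\delta$ borders between intervals. By (1), at most $4\,\mathrm{vol}(Z)^2/\delta$ consistent edges join different intervals. Since $G$ is simple, a node has fewer than $\delta/2$ edges inside its own interval. So a node with $\lambda(y)\ge\delta$ is the later endpoint of at least $\delta/2$ consistent edges joining different intervals. The second claim follows. ∎

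### Branches and Ranks

For a node $x$ of a cascade $P$, the *branch* $P(x)$ is the component of $x$ in the subgraph induced by $x$ and its predecessors. The definition gives three facts.

- Any two branches are nested or disjoint.
- A branch contains all earlier neighbors of each of its nodes. Hence it is a cascade in which each node keeps its status as a source or non-source. Its own branches are branches of $P$.
- The components of $P(x)\setminus\{x\}$ are branches, and each contains a neighbor of $x$.

Give every source weight $\Delta$ and every other node weight $1$, and write $\omega$ for total weight. The *rank* of $w\in P$ is
$$r_P(w)=\omega(P)-\max\{\omega(P(x)):w\notin P(x)\},$$
where the maximum of the empty set is $0$. Note that $r_P(w)\ge1$.

To *cut $P$ at $w$* is to replace $P$ by its maximal branches that avoid $w$. The rank of this cut is $r_P(w)$. If we start with one cascade and cut repeatedly, we call the current cascades *pieces*.

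**Lemma 3.** *Let $P$ be a cascade and $j>0$.*

*(i) The nodes of rank at most $j$ have total weight at most $2j$. In particular, $\sum_{w\in P}r_P(w)^{-2}<7$.*

*(ii) In any sequence of cuts starting from $P$, at most $2\omega(P)/j$ cuts have rank at least $j$.*

*Proof.* (i) We may assume that $\omega(P)>2j$. The branches of weight at least $\omega(P)-j$ then intersect pairwise, so they are nested. A node of rank at most $j$ avoids one of them, and hence avoids the smallest. The nodes outside that branch weigh at most $j$ in total. It follows that the $i$-th smallest rank is at least $i/2$, and $\sum_i4/i^2<7$.

(ii) Sum $\max\{0,\omega(Q)-j/2\}$ over the pieces $Q$. This sum starts below $\omega(P)$ and never increases. Consider a cut of $Q$ with rank at least $j$. If no new piece weighs more than $j/2$, the sum drops by $\omega(Q)-j/2\ge j/2$. If exactly one does, it drops by at least $j$. If two or more do, it drops by at least $j/2$. ∎

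### Guessing a Useful Node

Fix $\epsilon\in(0,1]$, and set $\theta=\Delta/\epsilon$ and $z=2/\epsilon$. A node of $P$ is *deep* if its rank exceeds $\theta$, and *shallow* otherwise. By Lemma 3(i), a cascade has at most $z$ shallow sources. For $w\in V$, define
$$g_P(w)=\begin{cases}\Delta^\epsilon&\text{if $w$ is a shallow source of $P$},\\ \Delta^\epsilon\, r_P(w)^2&\text{if $w$ is a deep node of $P$},\\0&\text{otherwise.}\end{cases}$$
This is the factor we can afford to lose when we guess $w$. The next lemma is the core of the proof.

**Lemma 4.** *There is $c\in(0,1)$, depending only on $\epsilon$, such that every node $u$ has a probability distribution $\nu_u$ on $V$ with*
$$\sum_{w}\nu_u(w)\,g_P(w)\ge c\qquad\text{for every cascade }P\ni u.$$

*Proof.* There are finitely many cascades. By the minimax theorem, it suffices to show that for every random cascade $P$ containing $u$, some node $w$ has $\mathbb E[g_P(w)]\ge c$. Suppose instead that $\mathbb E[g_P(w)]<c$ for all $w$. We derive a contradiction when $c$ is small in terms of $\epsilon$.

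*Step 1: conditioning.* Choose $h$ to maximize $\Pr[h\in P]\,d(h)^\epsilon$, and put $d=d(h)$. Comparison with $u$ shows that $\Pr[h\in P]\ge\Delta^{-\epsilon}$. For the rest of the proof, condition on $h\in P$. Then $\mathbb E[g_P(w)]<c\Delta^\epsilon$ for all $w$. Therefore
$$\Pr[w\text{ is a source}]<c,\qquad\Pr[w\text{ is deep and }r_P(w)\ge j]<c/j^2.\tag{2}$$
Let $s_y=\Pr[y\in P]$, and let $\alpha_y$ be the probability that $y$ is a shallow source. By (2), the bound on shallow sources, and the choice of $h$,
$$\alpha_y<c,\qquad\sum_y\alpha_y\le z,\qquad s_y\le(d/d(y))^\epsilon.\tag{3}$$

*Step 2: two independent cascades.* Let $Q$ be an independent copy of $P$, and use the notation of Lemma 2. Call the pair *clean* if every common node is shallow in both cascades. If the pair is not clean, some common node is deep in a cascade in which its rank is the larger one. For fixed $Q$, the probability that this cascade is $P$ is at most $\sum_{w\in Q}c/r_Q(w)^2<7c$, by (2) and Lemma 3(i). So the pair is clean with probability at least $1-14c$. For a clean pair, $Z$ consists of at most $2z$ shallow sources.

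Among three subsets of $N(y)$ of size greater than $d(y)/2$, some two share at least $d(y)/6$ elements. Apply this to the earlier neighbors of $y$ in three independent cascades, each conditioned to contain $y$ as a non-source. By symmetry, the first two form such a pair with probability at least $1/3$. Hence, whenever $s_y>c$,
$$\Pr[y\in I\text{ and }\lambda(y)\ge d(y)/6]\ge(s_y-c)^2/3.\tag{4}$$

Put $d'=d/(24z)$ and $Y=\{y:d(y)\ge d',\ s_y\ge1/(16z)\}$. We bound $|Y|$ from both sides.

*Step 3: $Y$ is large.* Apply (4) with $y=h$. With probability at least $(1-c)^2/3-14c\ge1/4$, the pair is clean and $|I|\ge d/6$. Lemma 2 then gives $\mathrm{vol}(Z)\ge d/12$, so $Z$ contains a node of degree at least $d'$. This node is a shallow source of one cascade and belongs to the other. Hence
$$2\sum_{y:\,d(y)\ge d'}\alpha_ys_y\ge\frac14.$$
By (3), the nodes outside $Y$ contribute at most $1/16$ to the sum, and each node of $Y$ contributes less than $c$. Thus $|Y|\ge1/(16c)$.

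*Step 4: $Y$ is small.* Let $\beta=(32z)^{-2}/6$ and $M=(4z/\beta)^{1/\epsilon}$, and assume that $c\le\beta/28$. By (4), each $y\in Y$ lies in $I$ and has $\lambda(y)\ge d'/6$ with probability at least $2\beta$.

By (3), the probability that one cascade contains a shallow source of the other with degree greater than $Md$ is at most $2zM^{-\epsilon}=\beta/2$. So, outside an event of probability at most $\beta/2+14c\le\beta$, we have $\mathrm{vol}(Z)\le2zMd$. In that case Lemma 2 allows at most $8(288z^2M)^2$ nodes with $\lambda(y)\ge d'/6$. Taking expectations gives
$$\beta|Y|\le8(288z^2M)^2.$$
Since $\beta$, $z$ and $M$ depend only on $\epsilon$, this contradicts Step 3 when $c$ is small enough. ∎

### Counting by a Random Search

*Proof of Theorem 2.* We describe a random search that depends only on $G$, $v_0$, $\Delta$ and $\epsilon$. We will show that it outputs each of the sets to be counted with probability at least $1/W$, for a suitable $W$. There are then at most $W$ such sets.

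*The search.* It maintains a closed set $K$ and an output set $A'$, both initially empty. Its list of candidates is
$$L(K)=\{v_0\}\cup K\cup N(K)\cup N\big(\{x:d_K(x)\ge d(x)/4\}\big).$$
While some node of $L(K)$ has not been dismissed, the search takes the first such node $v$ in a fixed order of $V$ and makes one of three moves.

- **Dismiss**, with probability $1-1/\Delta$. The node $v$ is dismissed permanently.
- **Mark**, with probability $1/(2\Delta)$. Add $v$ to $A'$ and replace $K$ by $[K\cup\{v\}]$.
- **Probe**, with probability $1/(2\Delta)$. Let $u$ be $v$ or a uniformly random neighbor of $v$, each option with probability $1/2$. Draw $w$ from $\nu_u$ and replace $K$ by $[K\cup\{w\}]$. Add $w$ to $A'$ with probability $1/2$. We call $w$ a *probed* node.

When all of $L(K)$ is dismissed, the search outputs $A'$.

*Correct moves.* Fix a set $A$ of size $k$ such that $S=[A]$ is connected and contains $v_0$. List $A$ first, followed by the other nodes of $S$ in an order in which they join the closure. This makes $S$ a cascade whose sources lie in $A$. As the nodes are added, each source raises the number of boundary edges by at most $\Delta$, and each non-source lowers it by at least $1$. Therefore
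$$\#\{\text{non-sources}\}+e(S,V\setminus S)\le k\Delta.$$
The nodes $x\notin S$ with $d_S(x)\ge d(x)/4$ have total degree at most $4e(S,V\setminus S)$. It follows that
$$\omega(S)\le2k\Delta,\qquad|L(S)|\le|S|+5e(S,V\setminus S)\le6k\Delta.\tag{5}$$

For the analysis we maintain pieces, starting with the single piece $S$. We declare certain moves at $v$ *correct* and give them a *price*.

1. Suppose that $v$ lies in a piece, or that at least a quarter of its neighbors lie in pieces. A correct move is a probe in which $u$ lies in a piece $P$, $g_P(w)>0$, and $w$ is added to $A'$ exactly if $w\in A$. Its price is $32\Delta\, g_P(w)/c$. After this move we cut $P$ at $w$.
2. Otherwise, if $v\in A\setminus A'$, the correct move is to mark. Its price is $2\Delta$.
3. Otherwise, the correct move is to dismiss. Its price is $(1-1/\Delta)^{-1}$.

Incorrect moves have price $0$. After any sequence of correct moves, the next move has expected price at least $1$. This is immediate in cases 2 and 3. In case 1, a probe occurs with probability $1/(2\Delta)$, the node $u$ lies in a piece with probability at least $1/8$, and the last coin is right with probability $1/2$. Lemma 4 then gives the claim.

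Correct moves preserve $A'\subseteq A\cap K$ and $K\subseteq S$. The pieces are always the maximal branches of $S$ without a probed node.

*The total price.* By (5), a sequence of correct moves has at most $6k\Delta$ dismissals. Their prices multiply to at most $4^{6k}$.

A mark, or a probe of a shallow source, leaves a node of $A$ inside $A'$ and outside all pieces. That node is never marked or probed again. So there are at most $k$ such moves.

By (5) and Lemma 3(ii), at most $4k\Delta/j$ probes have rank at least $j$. Hence at most $4\epsilon k$ probes find a deep node, and their ranks $r$ satisfy
$$\sum\log\frac r\theta\le\int_\theta^\infty\frac{4k\Delta}{j}\,\frac{dj}{j}=4\epsilon k.$$
Thus correct sequences have bounded length, and the product of their prices is at most
$$W=4^{6k}\left(\frac{32\Delta^{1+\epsilon}}c\right)^{(1+4\epsilon)k}(e\theta)^{8\epsilon k}\le\big(C'_\epsilon\Delta^{1+17\epsilon}\big)^k.$$
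By backward induction on the moves, the expected product of all prices is at least $1$. So with probability at least $1/W$, the search ends after making only correct moves.

*A correct run outputs $A$.* The union of the pieces only shrinks and $A'$ only grows. So at the end of a correct run, every $v\in L(K)$ has three properties: it lies in no piece, fewer than a quarter of its neighbors lie in pieces, and $v\notin A\setminus A'$.

We show, by induction on $|S(x)|$, that every branch $S(x)$ containing a probed node is contained in $K$. By induction, each component of $S(x)\setminus\{x\}$ is either contained in $K$ or is a piece.

First we prove that $x\in K$. This is clear if $x$ was probed. Otherwise, some component contains a probed node and lies in $K$, so $x\in L(K)$. If $x\in A$, then $x\in A'\subseteq K$. If $x\notin A$, then $x$ is not a source, so more than half of its neighbors lie in the components. Fewer than a quarter lie in pieces, so more than a quarter lie in $K$. This puts $N(x)$ inside $L(K)$, and hence no neighbor of $x$ lies in a piece. Therefore more than half of the neighbors lie in $K$, and $x\in K$ because $K$ is closed.

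Since $x\in K$, we have $N(x)\subseteq L(K)$. Every component contains a neighbor of $x$, so none is a piece. This completes the induction.

Finally, $v_0$ lies in no piece, so $S$ contains a probed node. As $S$ is the branch of its last node, $K=S$. Then $A\subseteq L(K)$, which gives $A'=A$.

We have proved the theorem with exponent $1+17\epsilon$. Rescaling $\epsilon$ gives the stated form. ∎

## 3 Slow Stabilization Above the Threshold

In the next two theorems $C$ is an absolute constant, and $\gamma_p>0$ depends only on $p$.

**Theorem 3.** *Fix $p\in(0,1/2]$. For all large $n$, there is a connected $n$-node graph of maximum degree at most $Cp^{-2}\log(1/p)$ with $\Pr[\tau\ge\gamma_pn]\ge0.99$.*

**Theorem 4.** *Fix $p\in(0,1/2]$. For all large $n$, there is a connected $n$-node graph of maximum degree at most $Cp^{-1}\log(1/p)$ with $\Pr[\tau\ge\gamma_pn/\log n]\ge0.99$.*

In both constructions, black nodes support each other for a long time but eventually give way to white. The pressure comes from a *reservoir*, which we construct in Appendix A.

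**Lemma 5.** *There are absolute constants $C_0,c_0>0$ such that the following holds for every $N\ge1$. There is a connected graph $R$ with at most $C_0N$ nodes, maximum degree at most $C_0$, and at least $N$ distinguished nodes called terminals. There is also an event $\mathcal E$, determined by the initial colors in $R$, with $\Pr[\mathcal E]\ge c_0$ for all $p\le1/2$. Suppose that $R$ is an induced subgraph of $G$, that only terminals have neighbors outside $R$, and that each has at most one. Then, on $\mathcal E$, all terminals are white from some round on.*

Below, every edge to the reservoir uses a new terminal, and we leave two terminals unused. In each proof we find an event of probability at least $0.9c_0$ that forces slow stabilization. It depends only on the colors in the constructed graph, and it works whatever is attached to the unused terminals.

This suffices for the theorems. Take $\lceil6/c_0\rceil$ copies and chain them through their unused terminals. Attach a path to a free terminal to reach exactly $n$ nodes. With probability at least $1-e^{-5.4}>0.99$, some copy is slow.

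### A Linear Number of Rounds

We need a sparse acyclic digraph that keeps a long path after most of its nodes are deleted at random. Appendix B gives the construction.

**Lemma 6.** *For $q\in(0,1/4]$ and every integer $h\ge1$, there is an acyclic digraph $H$, possibly with parallel arcs, with $O(2^h/q)$ nodes and all degrees $O(q^{-1}\log(1/q))$, that has the following property. If each node is kept independently with probability $q$, then with probability at least $0.9$ the kept nodes contain a directed path on $2^h$ nodes.*

*Proof of Theorem 3.* Take $H$ from Lemma 6 with $q=p^2$. Represent each node $x$ of $H$ by two *hubs* $x^1,x^2$. For each arc $(x,y)$ and each $i\in\{1,2\}$, add a *connector* adjacent to $x^1$, $x^2$ and $y^i$. If $y$ has in-degree $d^-$ and out-degree $d^+$, give each of its hubs $d^-$ private leaves and $2d^++1$ edges to the reservoir.

The resulting graph is simple and connected. It has $O(2^h)$ nodes for fixed $p$, and its degrees obey the stated bound. A hub of $y$ has degree $2d^-+4d^++1$, so any $d^-+2d^++1$ of its neighbors form a majority.

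Call a node of $H$ black, or white, if both of its hubs have that color. Suppose that $(x,y)$ is an arc and that $x,y$ are black in round $t$. In round $t+1$, each hub of $y$ has the following black neighbors: $d^-$ leaves, $2d^+$ connectors of outgoing arcs, and one connector of $(x,y)$. So $y$ is black in round $t+2$, whatever the reservoir does.

With probability at least $0.9$, there is a directed path $x_0,\dots,x_L$ of initially black nodes with $L=2^h-1$. By induction on $j$, the node $x_j$ is black in rounds $0,2,\dots,2j$.

Independently, $\mathcal E$ holds with probability at least $c_0$. On $\mathcal E$, every node $y$ of $H$ is eventually white forever, by induction along a topological order. Indeed, once the terminals and all in-neighbors of $y$ are permanently white, each hub of $y$ sees $d^-$ white connectors and $2d^++1$ white terminals.

So $x_L$ is black in round $2L$ and white in all sufficiently late rounds. Hence $\tau>2L$. Choosing $h$ as large as the number of nodes allows gives $L=\Omega(n)$. ∎

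### Reaching the Threshold

The preceding construction pays a factor $p^2$ because it needs two black hubs per node. We now use single hubs, arranged in layers of logarithmic size.

*Proof of Theorem 4.* By Theorem 3, we may assume that $p\le0.1$. For a large absolute constant $C_1$, set
$$M=\lceil C_1p^{-1}\log n\rceil,\qquad D=\lceil C_1p^{-1}\log(1/p)\rceil,\qquad\kappa=\lceil1.6pD\rceil,\qquad\eta=10^{-3}.$$

*The layers.* Take $2L+1\le n$ layers of $M$ hubs each. For a subset $X$ of a layer, write $\|X\|=|X|/(pM)$. We join consecutive layers by a $D$-regular bipartite multigraph of *links*. We choose it so that, for subsets $X,Y$ of consecutive layers with $\|X\|,\|Y\|\le2$, the number $e(X,Y)$ of links between them satisfies
$$\left|\frac{e(X,Y)}{p^2DM}-\|X\|\,\|Y\|\right|\le\eta.\tag{6}$$

To see that this is possible, take $D$ independent random perfect matchings. Then $e(X,Y)$ is a sum of independent hypergeometric variables, with mean $p^2DM\|X\|\|Y\|$. Such sums obey the binomial Chernoff bounds [19]. So (6) fails for a given pair with probability at most $2\exp(-\eta^2p^2DM/9)$. There are at most $(e/(2p))^{4pM}$ pairs, and the union bound succeeds when $C_1$ is large. We use one such multigraph between all consecutive layers.

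*The graph.* Replace each link by a connector adjacent to its two hubs and to a terminal. Give a hub with $\ell\in\{D,2D\}$ links $\ell$ private leaves and $2\kappa-1$ edges to the reservoir. The graph is simple and connected, with $O(LMD)$ nodes and maximum degree $O(D)$.

A hub has degree $2\ell+2\kappa-1$, so it becomes black exactly when it sees at least $\ell+\kappa$ black neighbors. This gives three rules.

- **(a)** If a hub is black in round $t$ and has at least $\kappa$ links to black hubs, then it is black in round $t+2$.
- **(b)** If a hub is white in round $t$ and black in round $t+2$, then in round $t$ it has at least $\ell-\kappa+1\ge D/2$ links to black hubs.
- **(c)** If the terminals are white in rounds $t$ and $t+1$, then a hub that is black in round $t+2$ has at least $\kappa$ links to hubs that are black in round $t$.

By the Chernoff bound, with probability at least $0.9$ the initial black set $X$ of every layer satisfies $0.99\le\|X\|\le1.01$. Assume this event and the independent event $\mathcal E$.

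*Black hardly spreads.* List the initially white hubs that are black in some even round, in order of the first such round. Suppose that some layer receives $\lceil0.05pM\rceil$ of them, and stop the list when this first happens. Let $X$ be the listed hubs of that layer. In each layer, the listed and the initially black hubs together form a set $Y$ with $\|Y\|\le1.1$. By (b) and (6),
$$5\|X\|\le\frac{\|X\|}{2p}\le2.2\|X\|+2\eta.$$
This contradicts $\|X\|\ge0.05$. So in every even round, the black set $Y$ of each layer has $\|Y\|\le1.1$.

*Black is eventually rare.* By Lemma 1, all late even rounds have the same coloring. Let $X_i$ be its black set in layer $i$, with $X_0=X_{2L+2}=\emptyset$. By (c) and (6),
$$1.6\|X_i\|\le\|X_i\|\big(\|X_{i-1}\|+\|X_{i+1}\|\big)+2\eta.$$
Since $\|X_{i+1}\|\le1.1$, the bound $\|X_{i-1}\|\le0.1$ implies $0.4\|X_i\|\le2\eta$. By induction, $\|X_i\|\le0.1$ for all $i$.

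*Black persists in the middle.* Let $Y_i^t$ consist of the hubs of layer $i$ that are black in all of the rounds $0,2,\dots,2t$. We claim that $\|Y_i^t\|\ge0.9$ for $t<i\le2L+1-t$. This holds for $t=0$. For $t\ge1$, put $X=Y_i^0\setminus Y_i^t$. By (a), each hub of $X$ has at most $\kappa-1<1.6pD$ links to $Y_{i-1}^{t-1}\cup Y_{i+1}^{t-1}$. The induction hypothesis and (6) give $1.8\|X\|-2\eta\le1.6\|X\|$. So $\|X\|\le0.01$, which proves the claim.

In particular, $\|Y_{L+1}^L\|\ge0.9$, whereas $\|X_{L+1}\|\le0.1$. Hence $\tau>2L$. For fixed $p$, we can take $L=\Omega(n/\log n)$. ∎

## 4 Conclusion

On graphs of maximum degree at most $\Delta$, the poly-logarithmic conjecture has a threshold at minority density $\Delta^{-1+o(1)}$. For fixed $\Delta$, every graph stabilizes in logarithmic expected time below this threshold, and some graphs need nearly linear time above it. At a fixed density, any explanation of the fast stabilization seen in [1] must therefore use more than the sparsity of the network.

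Three questions remain open. Can the condition in Theorem 1 be relaxed to $p\le c/\Delta$? Does linear time already occur at densities close to $1/\Delta$? For $p=1/2$, what is the smallest maximum degree at which the conjecture fails?

## Appendix A: Proof of Lemma 5

Let $a=4\cdot10^8$ and $\sigma=2/\sqrt a=10^{-4}$. By Friedman's theorem [17], on every sufficiently large number of nodes there is a simple $a$-regular graph whose adjacency eigenvalues, apart from the largest, are at most $\sigma a$ in absolute value. If such a graph has $N'$ nodes, the expander mixing lemma [18] gives $|e(U,U')-a|U||U'|/N'|\le\sigma a\sqrt{|U||U'|}$ for all node sets $U,U'$.

**Construction.** Take levels $R_0,\dots,R_m$ with $|R_i|=2^iN_0$. Here $N_0$ is a large absolute constant, and $m\ge1$ is minimal with $|R_m|\ge N$. For $i<m$, fix an auxiliary graph as above on $R_i$, and view $R_{i+1}$ as two copies of $R_i$. Join each $u\in R_i$ to both copies of each of its auxiliary neighbors. A level node thus has $a$ neighbors in the previous level and $2a$ in the next, when these levels exist. Give every level node $a/2$ private leaves. The terminals are the nodes of $R_m$.

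The size and degree bounds are clear. The graph is connected because the auxiliary graphs are connected and not bipartite. For $U\subseteq R_i$ and $U'\subseteq R_{i+1}$, the mixing lemma gives
$$\left|e(U,U')-\frac{a|U||U'|}{|R_i|}\right|\le\sigma a\sqrt{2|U||U'|}.\tag{7}$$

If $U,U'$ have densities $\alpha,\beta$ in their levels, (7) says that they span a fraction $\alpha\beta\pm\sigma\sqrt{\alpha\beta}$ of the edges between these levels. This has the following consequence.

> **(S)** Let $U$ have density $\alpha$ in its level. All but a $2\cdot10^{-4}$ fraction of the nodes of an adjacent level have a fraction $\alpha\pm0.01$ of their neighbors in the level of $U$ inside $U$.

Indeed, if the nodes deviating in one direction have density $\beta$, then $0.01\beta\le\sigma\sqrt\beta$, so $\beta\le10^{-4}$.

**The event.** Call a level node *safe* if more than half of its neighbors in $R$ are initially white. Its degree in $R$ is even, so a safe node is white in round $1$ even if it has a black outside neighbor. For $p\le1/2$, each level node is safe with probability at least $0.499$.

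Let $\mathcal E_1$ be the event that in every level at least $49\%$ of the nodes are initially white and at least $49\%$ are safe. Each safety indicator is independent of all but at most $(4a)^2$ others. By Chebyshev's inequality, $\mathcal E_1$ fails with probability $O(\sum_ia^2/|R_i|)$, which is at most $1/2$ for large $N_0$.

Let $\mathcal E_2$ be the event that $R_0$ and all its neighbors are initially white. It involves a bounded number of nodes. Both events are preserved by making nodes white, so they are positively correlated by the Harris inequality [20]. Hence $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least an absolute constant $c_0>0$. Assume $\mathcal E$ from now on.

**Step 1: white persists.** Let $Y_t$ consist of the level nodes that are white in all of the rounds $t,t-2,t-4,\dots$. We claim that $Y_t$ has density at least $0.48$ in every level, and at least $0.99$ in $R_0$. For $t\in\{0,1\}$, the event $\mathcal E$ gives the stronger bounds $0.49$ and $1$.

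Let $t\ge2$. By induction and (S), at least $99\%$ of each level have at least $47\%$ of their level neighbors in $Y_{t-1}$. Consider such a node $v$, and a round $s\le t-2$ with the same parity as $t$. If $v$ is white in round $s$, its leaves are white in round $s+1$. Its white neighbors then outnumber its black neighbors by at least $a/2-0.06\cdot3a-1>0$, so $v$ is white in round $s+2$. Thus $v\in Y_{t\bmod2}$ implies $v\in Y_t$, and the claim follows.

**Step 2: white advances.** We claim that for $t\ge i$, at most $1\%$ of $R_i$ is black in round $t$. Step 1 covers $i=0$. For $i\ge1$, the black density in round $t-1$ is at most $0.01$ in $R_{i-1}$ by induction. It is at most $0.52$ in $R_{i+1}$, if that level exists. By (S), for at least $99\%$ of $R_i$ the white neighbors outnumber the black ones by at least
$$0.96a-0.06\cdot2a-a/2-1>0.$$

**Step 3: the remaining black nodes vanish.** Let $t\ge m$, and let $b_t$ count the black level nodes in round $t$. If a level node is black in round $t+1$, at least half of its neighbors are black in round $t$. At least $a/4-1/2\ge a/5$ of these are level nodes. Sum (7) over adjacent levels, using Step 2 and $\sqrt{2xy}\le x+y$. This gives
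$$\frac a5\,b_{t+1}\le0.03a\,b_{t+1}+2\sigma a\,(b_t+b_{t+1}).$$
Hence $b_{t+1}\le b_t/2$, and all level nodes are white from some round on. ∎

## Appendix B: Proof of Lemma 6

**Joining two blocks.** Let $U,U'$ be disjoint sets whose sizes differ by a factor of at most $2$. We first construct arcs from $U$ to $U'$, with degrees $O(q^{-1}\log(1/q))$, such that any two subsets of density at least $q/4$ are joined by an arc.

Let $M=\max\{|U|,|U'|\}$. Map $\{1,\dots,M\}$ onto each of $U$ and $U'$ with fibers of size $1$ or $2$. Put $\delta=q/8$ and $s=\lceil\delta M\rceil$. A subset of density at least $q/4$ has at least $s$ preimages.

Take $r=\lceil3\delta^{-1}\log(e/\delta)\rceil$ independent random perfect matchings between two copies of $\{1,\dots,M\}$. Two given $s$-sets are not joined with probability at most $(1-\delta)^{sr}$. There are at most $(e/\delta)^{2s}$ such pairs, so some choice of matchings joins all of them. Projecting these matchings to $U$ and $U'$ gives the required arcs, with degrees at most $2r$. We denote them by $U\to U'$.

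**Construction.** Take a complete binary tree of height $h$, whose leaves have height $0$, and let $b=\lceil40/q\rceil$. A tree node $x$ of height $j$ gets an entry block $U_x$ and an exit block $U'_x$, each of size $b(j+1)$. Add the shortcut $U_x\to U'_x$. If $x$ has children $x_0,x_1$, also add
$$U_x\to U_{x_0},\qquad U'_{x_0}\to U_{x_1},\qquad U'_{x_1}\to U'_x.$$
All arcs follow the depth-first order, so the digraph is acyclic. Each block takes part in at most three joins. The number of nodes is at most $\sum_j2\cdot2^{h-j}b(j+1)\le8b2^h$.

**A long path of blocks.** Call a block *good* if at least a $q/2$ fraction of it is kept, and *bad* otherwise. By the Chernoff bound, a block at height $j$ is bad with probability at most $e^{-qb(j+1)/8}\le e^{-5(j+1)}$.

Call a leaf *lost* if some tree node on its path to the root, or a sibling of such a node, has a bad block. Each leaf is lost with probability at most $\sum_{j\ge0}4e^{-5(j+1)}<0.03$. By Markov's inequality, with probability at least $0.9$ at least half of the leaves are not lost. In that case both blocks of the root are good.

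Traverse the tree recursively from the root. At a node $x$, take the shortcut if $x$ is a leaf or if one of its children has a bad block. Otherwise traverse both children. This gives a sequence of good blocks, each joined to the next. It contains both blocks of every leaf that is not lost, so its length is at least $2^h$.

**A long path of nodes.** Call a node of one of these blocks *reachable* if it ends a directed path of kept nodes that has one node in each earlier block of the sequence. In the first block, the reachable nodes have density at least $q/2$.

Suppose that they have density at least $q/4$ in some block. Then less than a $q/4$ fraction of the next block receives no arc from them. Since that block is good, its reachable nodes again have density at least $q/4$. So the last block contains a reachable node, which gives the required path. ∎
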